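# Undecidability of Convergence in Schema-Guided XML Query Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Schema-guided RPNI learns node selection queries in XML trees by merging states as long as the hypothesis stays functional and respects a schema. The schemas available in practice admit more documents than the application ever produces. We show that the algorithm can then simulate any counter machine. For one fixed regular query, it is undecidable whether a given schema leads to identification, the number of examples needed has no computable bound, and tightening the schema can turn success into failure.

## 1. Introduction

A wrapper for a Web site can be specified by marking the wanted nodes in a few pages and leaving the generalization to a learning algorithm. The algorithm of (Carme et al., 2007) represents the query by a tree automaton that accepts correctly annotated documents. Like RPNI (Oncina & García, 1992), it merges states greedily. It needs no negative examples, since it can refuse any merge after which some document has two annotations.

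Champavère et al. (2007; 2008) guide this algorithm by a schema, extending the domain bias of (Coste et al., 2004): a merge is also refused if the hypothesis accepts an invalid document. When the schema describes exactly the documents from which examples are drawn, polynomially many examples identify the query. As these authors observe, the exact schema of a site is seldom available. They propose the DTD of HTML or an inferred 2-testable DTD instead. Both generally admit documents that the site never produces, and no example shows how to annotate those.

In this paper, we ask how one can tell whether such a loose schema is good enough for the learner to converge. We prove that no algorithm can tell, even for a fixed regular query on a fixed regular set of trees of depth one. The learner identifies this query under the exact schema, and fails both without a schema and under the inferred DTD. Under a schema that excludes a single tree $d_n$, it succeeds if and only if a universal machine halts on input $n$.

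Greedy learners are known to fail on some targets. OSTIA need not converge on partial subsequential functions, which led (Oncina & Varó, 1996) to supply it with the domain. The extension of RPNI in (Bohn & Löding, 2021) fails on some regular $\omega$-languages. On the positive side, (Niehren et al., 2013) learn queries that are stable under schema-guided pruning, and (Berthon et al., 2021) exploit over-approximated domains in active learning. We know of no earlier proof that the convergence of a state merging learner on regular targets is undecidable, or that it may require uncomputably many examples.

We first show that the learner tolerates finitely many spurious documents. We then encode computations of a counter machine into tree automata, and construct a regular target from which RPNI is forced to rebuild these automata rule by rule.

## 2. Query Induction with Loose Schemas

We identify an unranked tree $\sigma(t_1,\dots,t_k)$ over a signature $\Sigma$ with its Curried encoding $(\cdots(\sigma@t_1)\cdots)@t_k$. Subtrees are those of the encoding. Automata are bottom-up deterministic and possibly incomplete, with rules $\sigma\to p$ and $p_1@p_2\to p$. A tree is *flat* if all children of its root are leaves. We write it as the word $\sigma\sigma_1\cdots\sigma_k$, so that its subtrees are its letters and its nonempty prefixes.

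An *annotated tree* is a tree over $\Sigma\times\{0,1\}$, and $\pi$ is the projection to $\Sigma$. A set of annotated trees is *functional* if $\pi$ is injective on it. An automaton with a functional language selects in a document the nodes marked 1 in its accepted annotation, and selects nothing if there is none.

A *target* is a regular functional language $L$. The documents of the application form the set $\pi(L)$. A *schema for $L$* is an automaton $D$ with $\pi(L)\subseteq L(D)$. It is *exact* if equality holds. Learning without a schema is the case where $D$ accepts all trees.

### 2.1. Schema-Guided RPNI

We describe RPNI by the rules it has settled so far, in the manner of (Bohn & Löding, 2021). This description also makes sense for infinite samples.

Fix an order on $\Sigma$ and order $\Sigma\times\{0,1\}$ lexicographically. Order annotated trees by size, breaking ties so that flat trees are compared lexicographically. Every tree has finitely many predecessors.

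For an automaton $B$, let $\equiv_B$ be the least congruence that identifies trees evaluated by $B$ to the same state. Let $[S]_B$ be the union of the classes that meet a set $S$. We call $B$ *admissible* for $S$ if $[S]_B$ is functional and $\pi([S]_B)\subseteq L(D)$.

The *run* on a functional set $S$ with $\pi(S)\subseteq L(D)$ starts from the empty automaton $B$. While some subtree of a member of $S$ is not evaluated by $B$, it performs the following step.

1. Take the least such subtree $u$. It is a constant, or its two arguments evaluate to states $p_1,p_2$. Let $\mathit{lhs}$ be that constant or $p_1@p_2$.
2. Try the states $r$ of $B$ from oldest to youngest. Add $\mathit{lhs}\to r$ for the first one that keeps $B$ admissible.
3. If there is none, create a state $r$ and add $\mathit{lhs}\to r$. We say that $r$ is *created for* $u$ and write $u_r=u$.

If the run stops, the states of the members of $S$ are declared final.

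For finite $S$ this is the usual algorithm. Its current hypothesis is the quotient of the initial automaton by $\equiv_B$, which recognizes $[S]_B$. Item 2 adds the pair $(u,u_r)$ to the generators of $\equiv_B$, so it is a deterministic merge followed by the functionality and inclusion tests. Item 3 leaves $\equiv_B$ unchanged. Hence $B$ is always admissible.

### 2.2. Learning Model

**Definition 1** A finite set $S_0\subseteq L$ is *characteristic* for $L$ under $D$ if, for every finite $S$ with $S_0\subseteq S\subseteq L$, the output on $S$ selects the correct nodes in all documents of $\pi(L)$. RPNI *identifies $L$ under $D$* if such a set exists.

This is a lenient form of the model of (de la Higuera, 1997). It imposes no size bound, allows the output to vary with $S$, and ignores documents outside the application.

**Proposition 1** *If the run on a set $L'$ makes at least $k$ steps, there is $S_k\subseteq L'$ with at most $k^2$ elements such that the run on any $S$ with $S_k\subseteq S\subseteq L'$ begins with the same $k$ steps. If the run on a target $L$ stops after $k$ steps, then $L$ has a characteristic sample with at most $k^2+k$ elements.*

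*Proof.* For each step, put into $S_k$ a member of $L'$ that has $u$ as a subtree. For each refused merge, put in one or two members whose classes contain the offending trees. Step $i$ refuses at most $i-1$ merges, so $|S_k|\le k+k(k-1)$. By induction, the run on $S$ treats the same subtrees and refuses the same merges. It accepts the same merges because admissibility passes to subsets.

For the second claim, add one member of $L$ for each final state. The output on every larger sample then recognizes $[L]_B$, which is functional and contains $L$. ∎

The second half of the next statement is the known guarantee for exact schemas (Carme et al., 2007; Champavère et al., 2007; 2008). We include it for comparison.

**Proposition 2** *If $L(D)\setminus\pi(L)$ is finite, then RPNI identifies $L$ under $D$. If $D$ is exact and $L$ has an automaton with $k$ rules, then $k^2+k$ examples suffice.*

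*Proof.* The languages $[L]_B$ increase along the run on $L$. Each consists of $L$ and at most one annotation of each tree in $L(D)\setminus\pi(L)$. They therefore stabilize at a regular language $H$. From then on, $\equiv_B$ refines the Myhill–Nerode congruence of $H$, and a merge is admissible whenever $u$ and $u_r$ are in the same class of that congruence. New states are thus created only for classes not yet represented. This bounds the numbers of states and rules, so the run stops.

If $D$ is exact, then $H=L$ from the start and distinct states represent distinct classes. The subtrees treated in distinct steps then end with distinct rules in any automaton for $L$. The run has at most $k$ steps, and Proposition 1 applies. ∎

### 2.3. Arbitrary Schemas

For a set $X$ of trees, let $\mathrm{dtd}(X)$ be the 2-testable DTD inferred from $X$, as in (Bex et al., 2006; Champavère et al., 2007). It allows the root labels seen in $X$. Below a label $\sigma$, it allows the empty sequence if that was seen below $\sigma$. It allows a nonempty sequence if its first letter, its last letter and its factors of length two were seen in these roles below $\sigma$.

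Let $M$ be a deterministic two-counter machine. Let $K$ be the set of integers $n\ge1$ such that $M$ halts from counter values $(n,n)$, and let $T(n)$ be its running time.

**Theorem 1** *From $M$ one can compute an ordered signature $\Sigma$, a target $L$ of flat trees, annotated trees $w_1,w_2,\dots$ and trees $d_1,d_2,\dots$ with the following property.*

*Let $E$ and $F$ be finite sets of positive integers and $n=\min(E\cup F)$, where $\min\emptyset=\infty$. Let $D$ reject $d_m$ for all $m\in F$ and accept all other trees valid for $\mathrm{dtd}(\pi(L))$. Then $L_E=L\cup\{w_m\mid m\in E\}$ is a target, $D$ is a schema for it, and:*

*(i) if $n\in K$, then RPNI identifies $L_E$ under $D$, but every characteristic sample has more than $T(n)$ elements;*

*(ii) if $n\notin K$, then RPNI does not identify $L_E$ under $D$, and the number of states of its output tends to infinity along every enumeration of $L_E$.*

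The proof occupies Sections 3 to 5.

## 3. Counter Machines as Tree Automata

The automaton that RPNI will be forced to build has a chain of states $\tau_0,\tau_1,\dots$ linked by a letter $a$. A second letter $c$ points backwards in the chain, and these pointers store counter values. The two annotations of a root $h_\delta$ enter the chain at distance $\delta$ from each other. Functionality therefore constrains any two pointers at distance $\delta$. The target says almost nothing about where $c$ leads, but these constraints make the learner choose the next value of the computation.

### 3.1. Computations

We replace $M$ by a machine with three counters $\gamma_0,\gamma_1,\gamma_2$ and distinguished states *load*, *start* and *halt*. Every step increments $\gamma_0$ and changes each of $\gamma_1,\gamma_2$ by $\pm1$.

In state *load*, all counters are incremented and the next state is *load* or *start*. This is the only nondeterministic choice. From *start*, the machine simulates $M$ on doubled counter values and never returns to *load*. It uses two steps per instruction, and a counter that should not change goes up and then down. The moves and possible next states depend only on the state and on which of $\gamma_1,\gamma_2$ are zero.

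Fix $n\in\{1,2,\dots,\infty\}$. Consider the computation that begins at time 0 in *load* with zero counters and first enters *start* at time $2n$. It halts at time $N=2n+2T(n)$ if $n\in K$. Otherwise we put $N=\infty$. At time $m$, its state is $q_m$ and its counters satisfy
$$0\le\gamma_i(m)\le m=\gamma_0(m),\qquad \gamma_i(m)\equiv m\pmod 2.$$

Define $[j]=j$ for $0\le j<66$, and $[j]=[j-44]$ for $j\ge66$. Thus $[j]$ retains $j$ modulo 44, and retains $j$ itself if $j<22$. A *snapshot* is a tuple $x=(q,j_0,j_1,j_2)$, where $q$ is a machine state, $0\le j_i<66$ and $j_i\equiv2i\pmod{11}$. The snapshot $x_m$ at time $m$ has
$$q=q_m,\qquad j_i=[11\gamma_i(m)+2i].$$
Counter $i$ is zero exactly when $j_i=2i$. So a snapshot $x$ determines moves $\varepsilon_i(x)\in\{-1,+1\}$ and possible next states. A halting snapshot has no next state, and we set its moves to $+1$.

### 3.2. States and Pointers

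We define an automaton $A_n$, which is infinite if $N=\infty$. We write $\sigma$ for the unmarked letter $(\sigma,0)$. We write $p\cdot\eta=p'$ for the rule that leads to $p'$ from $p$ and the state of the constant $\eta$.

Time $m$ is stored in the *block* of positions $11(m+1),\dots,11(m+1)+10$. The last block ends at $J=11N+21$. A position $j$ is *active* if $j\ge11$ and $j\bmod 11$ is $0,2,4,5$ or $10$. In these five cases, let $\kappa(j)$ be $0,2,4,R$ or $W$, respectively.

The *core states* are listed below. Each has a *sort*, which determines its *kind* and its *side*. Sides are taken modulo 2. There are finitely many sorts, and they do not depend on $n$.

| State | Range | Sort | Kind | Side |
|---|---|---|---|---|
| $\tau_j$ | $0\le j\le J$ | $[j]$ | $j\bmod11$ | $j$ |
| $\omega_j$ | $22\le j<66$ | $j$ | $j\bmod 11$ | $j$ |
| $R_x$ | $x$ a snapshot | itself | $R$ | $j_0+1$ |
| $W_x$ | $x$ a snapshot | itself | $W$ | $j_0$ |
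| $s_{\kappa,b}$ | $\kappa\in\{0,2,4,R,W\}$, $b\in\{0,1\}$ | itself | $\kappa$ | $b$ |

The states $R_x$ read the counters and the states $W_x$ dictate their next values. The cycle of states $\omega_j$ and the *stop states* $s_{\kappa,b}$ close the chain after halting.

Put $\mu_j=\tau_j$ for $j\le J$, and $\mu_j=\omega_{[j]}$ for $j>J$. The rules are
$$\tau_j\cdot a=\mu_{j+1},\qquad \omega_j\cdot a=\omega_{[j+1]},\qquad \omega_j\cdot c=s_{\kappa(j),\,j+1}\ \text{ for active } j,$$
and, for every time $m\le N$, with $j=11(m+1)$ and $i\in\{0,1,2\}$,
$$\tau_{j+2i}\cdot c=\tau_{11\gamma_i(m)+2i},\qquad \tau_{j+5}\cdot c=R_{x_m},\qquad \tau_{j+10}\cdot c=W_{x_m}.$$
Thus $\mu_j\cdot a=\mu_{j+1}$. The *pointer* $\mu_j\cdot c$ exists exactly for active $j$, and has kind $\kappa(j)$ and side $j+1$. Since $\gamma_0(m)=m$, we have $\tau_j\cdot c=\tau_{j-11}$ for positive multiples $j$ of 11.

Let $\Delta=\{1,3,5,11\}$. Two core sorts are *compatible* if they have opposite sides and form one of the following unordered pairs, where $x=(q,j_0,j_1,j_2)$.

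- **C1.** $[j]$ and $[j+\delta]$, for $j\ge0$ and $\delta\in\Delta$.
- **C2.** $R_x$ and one of $j_0,j_1,j_2,W_x$.
- **C3.** $R_x$ and $R_{x'}$, where $q'$ is a possible next state for $x$ and $j'_0\equiv j_0+11\pmod{44}$.
- **C4.** $W_x$ and a number congruent to $j_i+11\varepsilon_i(x)$ modulo 44, for some $i$.
- **C5.** $W_x$ and $W_{x'}$.
- **C6.** $s_{\kappa,b}$ and a stop state, or $W_x$ with $x$ halting, or, if $\kappa\ne W$, any sort of kind $\kappa$.

**Proposition 3** *If $\delta\in\Delta$ and both $j$ and $j+\delta$ are active, then $\mu_j\cdot c$ and $\mu_{j+\delta}\cdot c$ have compatible sorts. If both are chain states, their indices differ by 11.*

*Proof.* The sides are opposite because $\delta$ is odd. Inspecting residues modulo 11 shows that only the following cases occur. The last column gives the reason for compatibility when $j+\delta\le J$.

| $j\bmod11$ | $\delta$ | Pointers | Reason |
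|---|---|---|---|
| $2i$ | $11$ | counter $i$ at times $m$ and $m+1$ | C1 |
| $2i$ | $5-2i$ | counter $i$ at time $m$, and $R_{x_m}$ | C2 |
| $5$ | $5$ | $R_{x_m}$ and $W_{x_m}$ | C2 |
| $5$ | $11$ | $R_{x_m}$ and $R_{x_{m+1}}$ | C3 |
| $10$ | $2i+1$ | $W_{x_m}$, and counter $i$ at time $m+1$ | C4 |
| $10$ | $11$ | $W_{x_m}$ and $W_{x_{m+1}}$ | C5 |

Only the first row has two chain states, and their indices differ by 11.

If $j\le J<j+\delta$, the second pointer is a stop state. Either $j=J$ and the first pointer is $W_{x_N}$, or both pointers have the same kind, different from $W$. If $j>J$, both are stop states. All these cases fall under C6. ∎

### 3.3. Tests

We now make sorts and compatibility visible to the functionality test. The signature $\Sigma$ consists of the following letters.

- *Leaf letters:* $a$ and $c$; letters $z_b$ and $e_{b,k}$ for $b\in\{0,1\}$ and $1\le k\le\lambda$, where $\lambda$ is chosen below; and a letter $y_{\theta\theta'}=y_{\theta'\theta}$ for any two incompatible core sorts, including $\theta=\theta'$.
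- *Root letters:* $h_\delta$ for $\delta\in\Delta$, and $h_p$ for every core state $p$ other than the $\tau_j$.

We order $\Sigma$ so that $c$ precedes $a$, and the letters $h_{R_x}$ with $x$ in state *load* precede those with $x$ in state *start*.

The rules for constants are
$$(h_\delta,1)\to\tau_0,\qquad(h_\delta,0)\to\tau_\delta,\qquad(h_p,0)\to p.$$
Every other constant evaluates to an *auxiliary state* of its own. We give these states sides so that $(\sigma,0)$ and $(\sigma,1)$ always evaluate to opposite sides. There is one more state $f$, which has no side and is the only final state. The auxiliary states and $f$ each have their own sort, and they share one new kind.

There are 14 kinds. We give the sorts distinct *codes* in $\{0,1\}^\lambda$ such that:

- the first four bits encode the kind;
- the fifth bit is 1 exactly for the sorts of kind $R$ other than the $R_x$ with $x$ in state *load*;
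- the code of $f$ is $0^\lambda$.

The number of sorts is $4\lambda$ plus a constant, so this is possible for large $\lambda$.

The *tests* of a state $p\ne f$ of sort $\theta$ and side $b$ are the letter $z_b$, each letter $e_{b,k}$ annotated with bit $k$ of the code of $\theta$, and, if $p$ is a core state, all letters $y_{\theta\theta'}$. We complete $A_n$ by the rules $p\cdot\eta=f$ for all tests $\eta$ of $p$, and $f\cdot\sigma=f$ for all unmarked leaf letters $\sigma$.

**Proposition 4** *The language $L(A_n)$ is functional and consists of flat trees.*

*Proof.* The right argument of every binary rule is an auxiliary state, which only a constant reaches. So accepted trees are flat. No state reads a letter with both annotations. Hence two distinct accepted words with the same projection must differ at the root.

Call a pair of states *good* in either of two cases:

- it is $\{\mu_j,\mu_{j+\delta}\}$ with $\delta\in\Delta$;
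- its members have opposite sides, one of them reads neither $a$ nor $c$, and their sorts are compatible if both are core states.

The two annotations of a root give a good pair. By Proposition 3, a good pair stays good when both members read $a$ or both read $c$. To reach $f$, both members must eventually read a test with the same underlying letter. This is impossible: opposite sides exclude $z_b$ and $e_{b,k}$, and compatibility excludes $y_{\theta\theta'}$. ∎

### 3.4. The Target Query

A *stem* is a word of one of the following forms:

- a constant;
- $\alpha a^m$, where the constant $\alpha$ evaluates to $\tau_i$ or $\omega_i$;
- $\alpha a^mc$, with $\alpha$ as before and $i+m$ active.

A stem of the third form is *blank* if $\alpha$ is an annotation of some $h_\delta$ and $i+m\ge22$. Every $A_n$ evaluates every stem. For a blank stem, the kind and side of the resulting state are independent of $n$. For any other stem, even the sort is independent of $n$.

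The target $L$ consists of all words $u\eta v$ such that:

- $u$ is a stem;
- $\eta$ is a test of the state of $u$, restricted to the letters $e_{b,k}$ with $k\le4$ if $u$ is blank;
- $v$ is any word of unmarked leaf letters.

This language does not depend on $n$ and is contained in every $L(A_n)$. It is regular, since its conditions depend on $i+m$ only through $[i+m]$.

Let $\xi_m=(\mathit{load},[11m],[11m+2],[11m+4])$ be the snapshot of a machine that is still loading at time $m$. With $\theta=R_{\xi_{2m}}$, define
$$w_m=(h_1,1)\,a^{22m+16}\,c\,(e_{1,5},1),\qquad d_m=h_1\,a^{22m+16}\,c\,y_{\theta\theta}.$$
Supplying $w_m$ and forbidding $d_m$ are two ways of saying that loading is over at time $2m$. From now on, $E,F,D$ and $n$ are as in Theorem 1.

**Proposition 5** *We have $L_E\subseteq L(A_n)$ and $\pi(L(A_n))\subseteq L(D)$.*

*Proof.* Let $m\ge n$. The stem $(h_1,1)a^{22m+16}c$ evaluates to $R_{x_{2m}}$ or to $s_{R,1}$. This state has side 1 and is not loading. So $A_n$ accepts $w_m$, and accepts no annotation of $d_m$ with a marked root. With an unmarked root, $c$ would be read at the inactive position $22m+17$. Hence $d_m\notin\pi(L(A_n))$.

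It remains to see that $\pi(L(A_n))$ is valid for $\mathrm{dtd}(\pi(L))$. An accepted word has at least two letters. Its first two letters form a stem or a word of $L$, so its root and first child are allowed. Below every root, the suffixes $v$ exhibit all leaf letters in last position and all pairs of leaf letters. They also exhibit every leaf letter without children. ∎

By Propositions 4 and 5, $L_E$ is a target and $D$ is a schema for it.

## 4. Simulation by State Merging

We show that RPNI rebuilds $A_n$. The letters $z_b$ play no role in this, and we need the freedom to withhold them. Given any $S\subseteq L_E$, let $L'$ consist of:

- the words $w_m$ with $m\in E$;
- the words of $L$ in which every prefix of length at least two that ends in some $z_b$ is a prefix of a word of $S$.

Then $S\subseteq L'\subseteq L_E$. We say that $u$ is *followed by* $\eta$ if $u\eta\in L'$. Every stem is followed by all tests that $L$ allows after it, except possibly $z_b$. Every prefix of a word of $L'\cap L$ that evaluates to $f$ is followed by all unmarked letters $e_{b,k}$.

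**Proposition 6** *Up to renaming of states, the run on $L'$ under $D$ adds only rules of $A_n$.*

*Proof.* Name each state $r$ after the state of $u_r$ in $A_n$. We prove by induction that names are distinct, that all rules of $B$ belong to $A_n$, and that no state is created for a blank stem.

Let $u$ be the next subtree treated, and let $p$ be its state in $A_n$. If $p$ is already in $B$, then merging into $p$ keeps the hypothesis inside $L(A_n)$. This merge is admissible by Propositions 4 and 5. It is therefore enough to show two things: any admissible choice $r$ equals $p$, unless $p$ is in $B$ and older than $r$; and $p$ is in $B$ whenever $u$ is blank.

*States created so far.* By induction, $B$ consists of the rules that $A_n$ uses on the subtrees preceding $u$. Constants come first, and they create all states other than $f$ and the $\tau_j$. A word $w_m$ is never treated, since its last rule is already used by a word of length two.

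Each $\tau_j$ is created for a stem $\alpha a^m$ in which $\alpha$ annotates some $h_\delta$. Indeed, blank stems create no state, and the pointers at positions $11,13,15$ lead to states already reached by the shorter words $(h_1,1)$, $(h_1,0)a$ and $(h_3,0)a$.

Thus, for every state $r\neq f$ of $B$, the word $u_r$ is a nonblank stem. Flipping the annotation of its root gives a nonblank stem $u'_r$ of the opposite side.

Now fix an admissible choice $r$. Let $B'$ be the resulting automaton and $H=[L']_{B'}$. The language $H$ is functional. In a word of $H$, we may replace a prefix by any word that has the same state in $B'$.

*Sorts.* We claim that $r$ has the sort of $p$ or, if $u$ is blank, its kind and side.

Suppose that neither state is $f$ and that their sides differ. Let $b$ be the side of $p$. Both $u$ and $u'_r$ are followed by some annotation of $e_{b,1}$. Replacing $u$ by $u_r$ gives two words of $H$ with equal projections and different roots, a contradiction.

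So the sides agree, or one of the states is $f$. For a suitable $b$, the words $u$ and $u_r$ are then followed by the letters $e_{b,k}$ annotated with the codes of $p$ and $r$. If $u$ is blank, this holds for $k\le4$. Functionality forces these bits to agree, which proves the claim.

Only the sorts $22,\dots,65$ are shared by several states. The rules that read $a$ or $c$ from a state $\omega_j$ are treated on words of length two. Up to that length, $B$ contains no $\tau_j$ with $j\ge22$. The claim therefore gives $r=p$ in all cases but two:

- the rule treated is $\tau_j\cdot a$ with $21\le j\le J$, and we put $g=j$;
- the rule treated is $\tau_j\cdot c$ with $22\le j\le J$, and we put $g=j-1$.

Here $u$ is $(h_{11},0)a^{j-11}$ followed by $a$ or $c$, since this is the shortest subtree that uses the rule. The chain states of $B$ are exactly $\tau_0,\dots,\tau_j$, and the $a$-rules between them are present. Since $c$ precedes $a$, so are the pointers at all active positions up to $g$.

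*Rivals.* Call two states *rivals* if $B'$ reaches them on distinct words with the same projection. Rivals remain rivals after both read $a$ or both read $c$. The root $h_\delta$ makes $\tau_l$ and $\tau_{l+\delta}$ rivals whenever $l+\delta\le j$. Rival core states have compatible sorts, since otherwise both words could be extended in $H$ by the same letter $y_{\theta\theta'}$. This has two consequences.

**(A)** *If $\tau_l$ and $\tau_{l'}$ are rivals, $l\equiv l'\pmod{11}$ and $l,l'\le g-10$, then $|l-l'|=11$.*

Read at most ten letters $a$, so that both indices become multiples of 11. Then read $c$ until the smaller index is 0. This makes $\tau_0$ and $\tau_{|l-l'|}$ rivals. By C1, we get $|l-l'|\in\Delta$, and the only multiple of 11 in $\Delta$ is 11.

**(B)** *If $\tau_l$ and $\omega_{l'}$ are rivals, $l\equiv l'\pmod{11}$ and $l\le g-10$, then $g=J$.*

Read $a$ until the chain index is the largest position at most $g$ that is congruent to 10 modulo 11. It is active because $g\ge21$. Reading $c$ makes some $W_{x_m}$ a rival of some $s_{W,b}$. By C6, the snapshot $x_m$ is halting. So this position is $J$, and $g=J$.

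*Extending the chain.* Suppose that the rule treated is $\tau_j\cdot a$. Since $\tau_{j-11}$ and $\tau_j$ are rivals, so are $\tau_{j-10}$ and $r$. The sort of $r$ is $[j+1]$. If $r=\tau_l$, then $l\equiv j+1\pmod{44}$ and hence $l\le j-43$, which contradicts (A). So $r=\omega_{[j+1]}$. Then (B) gives $j=J$, and $r=p$.

*Choosing a pointer.* Suppose that the rule treated is $\tau_j\cdot c$, with $j$ in the block of time $m$, where $1\le m\le N$. The state $p$ is an earlier chain state or the state of a constant, so it is in $B$. The state $r$ has the kind and side of $p$. It is a rival of $\tau_{j-\delta}\cdot c$ whenever $\delta\in\Delta$ and $j-\delta$ is active. There are three cases.

*Case $\kappa(j)=2i$.* The rivals of $r$ include $W_{x_{m-1}}$ and $\tau_l$, where $l=11\gamma_i(m-1)+2i\le j-22$. Since $x_{m-1}$ is not halting, $r$ is not a stop state. Since $g<J$, statement (B) shows that $r$ is not in the $\omega$-cycle.

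So $r=\tau_{l'}$, with $l'\le j$ and $l'\equiv j\pmod{11}$. Its side is $j+1$, hence $l'\le j-11=g-10$. By (A), $l'=l\pm11$. By C4, $l'\equiv l+11\varepsilon_i(x_{m-1})\pmod{44}$. This determines the sign, and $r=p$.

*Case $\kappa(j)=W$.* The state $r$ is a rival of $R_{x_m}$. The only sort of kind $W$ compatible with $R_{x_m}$ is $W_{x_m}$, so $r=p$.

*Case $\kappa(j)=R$.* The rivals of $r$ include the three counter pointers of time $m$. They exclude the stop states of kind $R$. By C2, they force $r=R_x$, where $x$ has the same three numbers as $x_m$.

The state $r$ is also a rival of $R_{x_{m-1}}$. Since $11\not\equiv-11\pmod{44}$, condition C3 can hold only with $x$ in the role of the successor. So the machine state of $x$ is a possible next state for $x_{m-1}$. If $m>2n$, this gives $x=x_m$. Otherwise $x$ is $\xi_m$ or its variant in state *start*.

If $m<2n$, then $p=R_{\xi_m}$, which is the older of the two candidates by our order on $\Sigma$.

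If $m=2n$, then $j=22n+16$ and we must exclude $r=R_{\xi_{2n}}$. With that choice, $H$ would contain $(h_1,1)a^jc\,\eta$ for every test $\eta\ne z_1$ of $r$. If $n\in F$, this puts $d_n$ into $\pi(H)$ and violates the schema. If $n\in E$, the test $(e_{1,5},0)$ gives a second annotation of $\pi(w_n)$. Hence $r=p$. ∎

## 5. Undecidability of Identification

### 5.1. Characteristic Samples

*Proof of Theorem 1.* First apply Proposition 6 with $S=L'=L_E$. If $n\in K$, then $A_n$ is finite. The run stops, and RPNI identifies $L_E$ by Proposition 1. If $n\notin K$, the run eventually evaluates each word $(h_1,1)a^j$, so it creates infinitely many states $\tau_j$. By Proposition 1, the number of output states tends to infinity along every enumeration of $L_E$.

We now show that no finite $S\subseteq L_E$ with $|S|\le J$ is characteristic. This completes the proof, since $J>T(n)$ in case (i) and $J=\infty$ in case (ii).

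A word uses at most one rule of the form $\tau_j\cdot z_b=f$ in $A_n$. So there is a $j\le J$ for which no word of $S$ uses this rule, where $b$ is the side of $\tau_j$. Put $w=(h_1,1)a^jz_b$, which belongs to $L$.

Form $L'$ from $S$ as in Section 4. Choose $k$ so that, after $k$ steps of the run on $L'$, the automaton $B$ evaluates all constants, all words of $S$ and the word $(h_1,1)a^j$. Let $S'=S\cup S_k$, with $S_k\subseteq L'$ given by Proposition 1. The run on $S'$ passes through $B$.

Every prefix of a word of $L'$ that has length at least two and ends in $z_b$ is a prefix of a word of $S$. By the choice of $j$, the automaton $B$ therefore has no rule reading $z_b$ from $\tau_j$. No such rule is added later, because $B$ already evaluates all these prefixes and no other constant has the state of $z_b$.

The output on $S'$ thus rejects $w$. The correct answer on $\pi(w)$ consists of the root alone, and an automaton gives this answer only if it accepts $w$. So $S$ is not characteristic. ∎

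### 5.2. Consequences for Schema Guidance

For every recursively enumerable set $P$, there is a two-counter machine that halts from $(2^j,0)$ exactly when $j\in P$ (Minsky, 1967). Take $P$ undecidable, and let $M$ empty its second counter before running that machine. Then $K$ is undecidable. Let $L$ be the resulting target.

**Corollary 1** *For this fixed target $L$, the following hold.*

1. *RPNI identifies $L$ under its exact schema, but neither without a schema nor under the inferred 2-testable DTD.*
2. *It is undecidable whether RPNI identifies $L$ under a given schema $D$, even if $D$ rejects only one tree. In the positive cases, no computable function of $|D|$ bounds the cardinality of a smallest characteristic sample.*
3. *Without a schema, or under the inferred DTD, it is undecidable whether RPNI identifies $L\cup\{w_n\}$ for a given $n$. In the positive cases, no computable function of $n$ bounds the number of examples needed. Under the exact schema, $O(n^2)$ examples always suffice.*
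4. *There are arbitrarily long decreasing chains of schemas for $L$ along which success and failure alternate. Moreover, some target $L\cup\{w_n\}$ is identified without a schema, but not under a schema that excludes one spurious tree.*

*Proof.* Item 1 follows from Proposition 2 and from Theorem 1 with $E=F=\emptyset$. It makes no difference if the DTD is inferred from the current sample, since every sample containing a suitable finite set yields $\mathrm{dtd}(\pi(L))$.

For item 2, take $E=\emptyset$ and let $D$ reject exactly $d_n$. Identification is then equivalent to $n\in K$. A computable bound on samples would bound $T(n)$ on $K$, and so would decide $K$.

Item 3 follows in the same way with $E=\{n\}$ and $F=\emptyset$. Adding $w_n$ does not change the inferred DTD, because $\pi(w_n)$ is already valid for it. The last claim follows from Proposition 2, since $L\cup\{w_n\}$ has an automaton with $O(n)$ rules.

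For item 4, both $K$ and its complement are infinite. Choose $n_1>\dots>n_k$ alternately inside and outside $K$, and let the $i$-th schema reject exactly $d_{n_1},\dots,d_{n_i}$. For the second claim, choose $m<n$ with $m\notin K$ and $n\in K$. Take $E=\{n\}$ and compare $F=\emptyset$ with $F=\{m\}$. ∎

## 6. Conclusion

Schema-guided RPNI identifies every regular query if the schema admits only finitely many spurious documents. For general schemas, its merges can carry out arbitrary computations. No decidable property characterizes the schemas that suffice, and a more precise schema is not always a better one.

The obstacle lies in greedy merging. A learner that outputs the first functional automaton accepting the sample, in some fixed enumeration, identifies every target without a schema, by the classical argument of (Gold, 1967).

Our results concern complete annotations and the standard merging order, without pruning or typing heuristics. They do not say how often divergence occurs on real pages. The simulation also relies on hypotheses that accept exponentially many spurious documents of a given size. We leave open whether convergence is guaranteed when the schema admits only polynomially many.

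## References

- Berthon, R., Boiret, A., Pérez, G. A., & Raskin, J.-F. (2021). Active learning of sequential transducers with side information about the domain. arXiv:2104.11758.
- Bex, G. J., Neven, F., Schwentick, T., & Tuyls, K. (2006). Inference of concise DTDs from XML data. *VLDB* (pp. 115–126).
- Bohn, L., & Löding, C. (2021). Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. *MFCS*. arXiv:2108.03735.
- Carme, J., Gilleron, R., Lemay, A., & Niehren, J. (2007). Interactive learning of node selecting tree transducers. *Machine Learning*, 66, 33–67.
- Champavère, J., Gilleron, R., Lemay, A., & Niehren, J. (2007). Towards schema-guided XML query induction. *ICML Workshop on Challenges and Applications of Grammar Induction*.
- Champavère, J., Gilleron, R., Lemay, A., & Niehren, J. (2008). Schema-guided induction of monadic queries. *ICGI* (pp. 15–28).
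- Coste, F., Fredouille, D., Kermorvant, C., & de la Higuera, C. (2004). Introducing domain and typing bias in automata inference. *ICGI* (pp. 115–126).
- de la Higuera, C. (1997). Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 125–137.
- Gold, E. M. (1967). Language identification in the limit. *Information and Control*, 10, 447–474.
- Minsky, M. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.
- Niehren, J., Champavère, J., Lemay, A., & Gilleron, R. (2013). Query induction with schema-guided pruning strategies. *Journal of Machine Learning Research*, 14, 927–964.
- Oncina, J., & García, P. (1992). Inferring regular languages in polynomial update time. *Pattern Recognition and Image Analysis* (pp. 49–61).
- Oncina, J., & Varó, M. A. (1996). Using domain information during the learning of a subsequential transducer. *ICGI* (pp. 301–312).
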